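# The Exact Range of the Fractional Belief Propagation Parameter beyond Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chertkov and Yedidia attached to every non-negative matrix a special value $\gamma_*$, at which the fractional free energy reproduces the permanent. It is now known that $\gamma_*\in[-1,-1/2]$. We determine how far this statement extends to perfect matchings of arbitrary graphs and to three-dimensional matchings. Throughout, weights are non-negative and beliefs range over the convex hull of the perfect matchings. For graphs on $2n\ge4$ vertices, the fractional estimate is a lower bound on the partition function for all weights if and only if
$$\gamma\le -c\Big(1-\frac1n\Big),\qquad c=\frac{\log 3}{2\log(3/2)}=1.3547\ldots$$
This gives the Schrijver–Gurvits inequality for hafnians with the optimal exponent in every order. The best previous result had $2$ in place of $c$. For three-dimensional matchings no constant $\gamma$ gives a lower bound: an explicit example shows that the threshold for $n\times n\times n$ arrays is $-2\log n+O(\log\log n)$.

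**Keywords:** Hafnian, Perfect Matchings, Fractional Belief Propagation, Maximum Entropy, Blossom Constraints

## 1. Introduction

Belief Propagation (BP) comes with unusually strong guarantees when it is applied to the permanent. Chertkov and Yedidia (2013) embedded BP in a family of fractional approximations indexed by $\gamma$, with BP at $\gamma=-1$. They showed that the permanent equals the member of this family at some $\gamma_*\in[-1,0]$. Their list of future problems ends with matchings of arbitrary graphs and with higher-dimensional matchings, which arise when particles are tracked through more than two images. We ask what becomes of the interval for $\gamma_*$ when perfect matchings are counted in these two settings.

On the bipartite side, both ends of the interval are understood. The bound $\gamma_*\ge-1$ is the theorem of Gurvits (2011), which rests on an inequality of Schrijver (1998). The bound $\gamma_*\le-1/2$, conjectured by Chertkov and Yedidia, was proved by Anari and Rezaei (2018). Dong and Jain (2026) found the worst-case error of BP as a function of the girth.

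On the non-bipartite side, Chertkov, Gelfand and Shin (2013) extended the fractional formalism and asked whether the BP lower bound and Schrijver's inequality generalize. Related questions were raised by Friedland (2011) and by Anari, Oveis Gharan and Vinzant (2018). The work closest to ours is the preprint of OpenAI (2026). In our notation, it proves the lower bound at $\gamma=-2(1-1/n)$ and shows that $\gamma=-1$ fails. It does not determine the optimal coefficient.

This paper makes two contributions. First, we find that coefficient for every $n$ (Theorems 6 and 7). Three ingredients come from OpenAI (2026): a covariance trace argument, gluing along tight cuts, and the graphs that turn out to be extremal. There the gluing is used to bound the dimension of a face, and that bound is sharp, so a better coefficient needs a different induction. We induct on a stronger entropy inequality, in which the edges at one root vertex are not charged. This reduces the problem to six vertices, where the trace argument is insufficient and a separate analysis is needed. Second, we show that in three dimensions the threshold agrees, to leading order, with the trivial one (Theorem 9).

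Section 2 fixes notation, and Section 3 collects properties of the entropy. Section 4 proves the inequalities, relying on Appendices A and B. Section 5 contains the examples, and Section 6 concludes. No proof uses computer assistance.

## 2. Technical Introduction

### 2.1 Perfect Matchings as a Graphical Model

Let $G$ be a loopless graph on $2n$ vertices with edge weights $p_e\ge0$. Its partition function is
$$Z(p)=\sum_M\prod_{e\in M}p_e,$$
where $M$ runs over the perfect matchings. We assume $Z(p)>0$. For a simple graph, $Z(p)$ is the hafnian of the symmetric matrix $p$. Graphs are simple unless we call them multigraphs. We write $\beta(A)=\sum_{e\in A}\beta_e$, and $\delta(W)$ for the set of edges leaving a vertex set $W$.

**Definition 1 ($\beta$-polytope).** $\mathcal P(G)$ is the convex hull of the indicator vectors of the perfect matchings of $G$, and $\mathcal P_p$ is the polytope of the support of $p$. By $\dim(\beta)$ we mean the dimension of the smallest face containing $\beta$.

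By the theorem of Edmonds (1965), $\mathcal P(G)$ is described by $\beta\ge0$, by $\beta(\delta(v))=1$ for all vertices $v$, and by the blossom constraints $\beta(\delta(W))\ge1$ for all $W$ of odd size. We call $W$ a *tight cut* of $\beta$ if $|W|$ is odd, $3\le|W|\le 2n-3$, and $\beta(\delta(W))=1$.

Let $H(\beta)$ be the largest entropy of a distribution on perfect matchings with edge marginals $\beta$. This function is concave. It is also continuous, being upper semicontinuous by compactness and lower semicontinuous like every concave function on a polytope (Rockafellar, 1970, Theorem 10.2). The Gibbs variational principle reads
$$\log Z(p)=\max_{\beta\in\mathcal P_p}\Big(\sum_e\beta_e\log p_e+H(\beta)\Big).\tag{1}$$

### 2.2 Fractional Approach

Put $\eta(t)=-t\log t$ and $\theta(t)=\eta(1-t)$, with $\eta(0)=0$, and let
$$S(\beta)=\sum_e\eta(\beta_e),\qquad B(\beta)=\sum_e\theta(\beta_e).$$
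Since $0\le\theta(t)\le t$, we have $0\le B(\beta)\le n$.

**Definition 2 (Fractional estimate).** For real $\gamma$,
$$\log Z^{(\gamma)}(p)=\max_{\beta\in\mathcal P_p}\Big(\sum_e\beta_e\log p_e+S(\beta)+\gamma B(\beta)\Big).\tag{2}$$

For bipartite graphs this is the optimal fractional estimate of Chertkov and Yedidia. It is continuous and non-decreasing in $\gamma$.

Without the blossom constraints, no $\gamma$ would give a lower bound. To see this, join two unit-weight triangles by an edge of weight $\varepsilon$. Then $Z(p)=\varepsilon$, while beliefs $1/2$ on the triangles give the functional a value independent of $\varepsilon$.

## 3. Exact Relations for the Entropy

The first lemma is the covariance argument of OpenAI (2026), stated for a slightly larger class of functionals.

**Lemma 3 (Trace condition).** Let
$$\Phi(\beta)=\sum_A\big(a_A\,\eta(\beta(A))+b_A\,\theta(\beta(A))\big),$$
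where the coefficients are real and each $A$ is a set of edges sharing a vertex. Put
$$R(\beta)=\sum_{A:\,0<\beta(A)<1}\big(a_A(1-\beta(A))+b_A\,\beta(A)\big).$$
Then $\dim(\beta)\le R(\beta)$ at a maximum of $\Phi-H$ over $\mathcal P(G)$, and $\dim(\beta)\ge R(\beta)$ at a minimum.

*Proof.* Restrict to the smallest face containing $\beta$. Terms with $\beta(A)\in\{0,1\}$ are constant on this face. Let $\Sigma$ be the covariance matrix of the edge indicators under the maximum-entropy distribution. Its range is the direction space of the face. By duality for exponential families (Wainwright and Jordan, 2008, Chapter 3), $H$ is smooth in the relative interior of the face, with Hessian $-\Sigma^{-1}$ on that space.

Write $\Sigma=\sum_{i=1}^{\dim(\beta)}v_iv_i^{\top}$ with orthogonal $v_i$. The second derivative of $-H$ along each $v_i$ equals $1$. A matching contains at most one edge of $A$, so $\sum_iv_i(A)^2=\beta(A)(1-\beta(A))$. Since $\eta''(t)=-1/t$ and $\theta''(t)=-1/(1-t)$, the second derivatives of $\Phi-H$ along the $v_i$ sum to $\dim(\beta)-R(\beta)$. ∎

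**Lemma 4 (Conditional entropy).** If every perfect matching of $G$ contains exactly one edge of $A$, then
$$H_A(\beta)=H(\beta)-\sum_{e\in A}\eta(\beta_e)$$
is non-negative and concave on $\mathcal P(G)$.

*Proof.* $H_A(\beta)$ is the largest conditional entropy of $M$ given $M\cap A$, over distributions with marginals $\beta$. Conditional entropy is non-negative and concave in the distribution, and the marginals are linear in it. ∎

We write $H_r$ for $H_{\delta(r)}$.

**Lemma 5 (Merging and gluing).** Let $D=S-H$, and let $\beta\in\mathcal P(G)$ for a multigraph $G$.

(a) If $\bar\beta$ is obtained by merging parallel edges and adding their beliefs, then $D(\beta)\le D(\bar\beta)$.

(b) Let $W$ be a tight cut. Let $\beta'$ and $\beta''$ be the beliefs inherited by the multigraphs obtained by contracting $W$ and its complement, respectively. They lie in the corresponding polytopes, and $D(\beta)\le D(\beta')+D(\beta'')$.

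*Proof.* (a) Draw a matching from the optimal distribution for $\bar\beta$. Independently replace each of its edges by one of the parallel copies, chosen in proportion to $\beta$. The result has marginals $\beta$ and entropy $H(\bar\beta)+S(\beta)-S(\bar\beta)$.

(b) Under a distribution with marginals $\beta$, every matching crosses $\delta(W)$ exactly once. It therefore induces perfect matchings of both contractions, which proves the first claim. Now draw the crossing edge according to $\beta$. Given this edge, draw the two sides independently from the optimal distributions for $\beta'$ and $\beta''$. With $s=\sum_{e\in\delta(W)}\eta(\beta_e)$, this shows $H(\beta)\ge H(\beta')+H(\beta'')-s$. Also $S(\beta)=S(\beta')+S(\beta'')-s$. ∎

## 4. Hafnian Inequalities and the Special Value of $\gamma$

### 4.1 Known Inequalities

For bipartite graphs, the results of Gurvits (2011) and of Anari and Rezaei (2018) amount to
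$$S-B\le H\le S-\tfrac12B.$$
For arbitrary multigraphs on $2n$ vertices, Theorem 1.1 of OpenAI (2026) states
$$S-2\Big(1-\frac1n\Big)B\le H\le S.$$
Our proofs do not use these inequalities.

### 4.2 New Bounds

From now on $c=\log3/(2\log(3/2))$. The inequalities $(3/2)^8<3^3$ and $3<(3/2)^3$ give
$$4/3<c<3/2.$$

**Theorem 6 (Rooted entropy bound).** For every loopless multigraph $G$ on $2n$ vertices, every $\beta\in\mathcal P(G)$ and every vertex $r$,
$$H(\beta)\ \ge\ S(\beta)-c\sum_{e\not\ni r}\theta(\beta_e).\tag{3}$$
Consequently,
$$H(\beta)\ \ge\ S(\beta)-c\Big(1-\frac1n\Big)B(\beta).\tag{4}$$

*Proof.* Averaging (3) over $r$ gives (4). To prove (3), put $\psi=\eta-c\theta$ and
$$\Delta_r(\beta)=D(\beta)-c\sum_{e\not\ni r}\theta(\beta_e)=\sum_{e\not\ni r}\psi(\beta_e)-H_r(\beta).\tag{5}$$
We show $\Delta_r\le0$ by induction on $n$.

The function $\theta$ is subadditive, being concave with $\theta(0)=0$. Together with Lemma 5(a), this shows that merging parallel edges cannot decrease $\Delta_r$. At each step we may therefore take $G=K_{2n}$.

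For $n=1$ we have $\Delta_r=0$. For $n=2$, the beliefs on the three edges avoiding $r$ sum to one, so Lemma 10(c) of Appendix A gives $\Delta_r\le0$.

Let $n\ge3$, and let $\beta$ maximize $\Delta_r$ over $\mathcal P(K_{2n})$.

*Suppose that $\beta$ has a tight cut $W$.* Passing to the complement if necessary, assume $r\notin W$. Apply the induction hypothesis to $\beta'$ with root $r$, and to $\beta''$ with the contracted vertex as root. The second application charges exactly the edges inside $W$. The first charges all the other edges avoiding $r$. Hence Lemma 5(b) gives $\Delta_r(\beta)\le0$.

*Suppose that $\beta$ has no tight cut.* Let $E$ be its support. Every vertex has degree at least three in $E$. Otherwise some three vertices would span belief at least one, and they would form a tight cut. In particular $0<\beta_e<1$ on $E$.

By Edmonds' theorem, every vector supported on $E$ with zero sum at each vertex is a direction of the smallest face containing $\beta$. Thus $\dim(\beta)\ge|E|-2n$. Lemma 3 now gives
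$$|E|-2n\ \le\ \sum_{e\in E}(1-\beta_e)-c\sum_{e\not\ni r}\beta_e=|E|-n-c(n-1).$$
So $c\le n/(n-1)$. Since $c>4/3$, this forces $n=3$, and that case is settled in Appendix B. ∎

**Theorem 7 (Exact range of $\gamma_*$).** Let $n\ge2$, and let $p$ range over the non-negative weights on $K_{2n}$ with $Z(p)>0$.

(a) $Z^{(\gamma)}(p)\le Z(p)$ for all $p$ if and only if $\gamma\le-c(1-1/n)$.

(b) $Z^{(\gamma)}(p)\ge Z(p)$ for all $p$ if and only if $\gamma\ge-1/2$.

(c) If the support of $p$ has at least two perfect matchings, there is a unique $\gamma_*$ with $Z^{(\gamma_*)}(p)=Z(p)$. The smallest closed interval containing all these values is $[-c(1-1/n),\,-1/2]$.

The main assertion is (a). Part (b) says that the endpoint found by Anari and Rezaei does not move, and we include it for completeness.

*Proof.* Necessity in (a) and (b) is shown in Section 5.1. Sufficiency in (a) follows from (1), (2) and (4).

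For sufficiency in (b), take $\gamma>-1/2$ and let $\beta$ minimize $S+\gamma B-H$. Let $E$ be the set of edges with $0<\beta_e<1$, and suppose that it covers $2k$ vertices. Each component of $E$ has an even number of vertices, and at least four, so there are at most $k/2$ components. The vertex equations on $E$ thus have rank at least $3k/2$. By Lemma 3,
$$|E|-k+\gamma k\le\dim(\beta)\le|E|-3k/2,$$
which forces $k=0$. So $\beta$ is a perfect matching and the minimum is zero. Letting $\gamma\downarrow-1/2$ gives $H\le S-B/2$, as required.

In (c), existence follows from (a), (b) and continuity. At a solution $\gamma_*$, no maximizer in (2) is a single matching, because $Z(p)$ exceeds the weight of each matching. A maximizer therefore has $B>0$, and $Z^{(\gamma)}(p)>Z(p)$ for all $\gamma>\gamma_*$. This gives uniqueness, and (a) and (b) identify the interval. ∎

**Corollary 8 (Schrijver–Gurvits inequality for hafnians).**

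(a) Every $\beta\in\mathcal P(K_{2n})$ satisfies
$$\operatorname{haf}(\beta)\ \ge\ \prod_e(1-\beta_e)^{c(1-1/n)(1-\beta_e)}\ \ge\ e^{-c(n-1)}.$$

(b) Let $d\ge2$. A $d$-regular loopless multigraph on $2n$ vertices, in which at least $d$ edges leave every odd vertex set, has at least
$$d^{\,n}(1-1/d)^{c(d-1)(n-1)}$$
perfect matchings.

*Proof.* For (a), Eq. (1) with $p=\beta$ gives $\log\operatorname{haf}(\beta)\ge H(\beta)-S(\beta)$. Apply (4) and $B\le n$. For (b), the constant vector $1/d$ lies in the polytope, and the number of perfect matchings is at least $e^{H}$. Apply (4) again. ∎

In (a), the base $e^c<3.88$ replaces the base $e^2>7.38$ implied by the earlier inequality. The bound in (b) grows exponentially for every $d\ge4$, with base above $1.24$ at $d=4$. With the coefficient $2$, it does so only for $d\ge8$.

## 5. Examples

### 5.1 Graphs at the Two Ends of the Interval

For the upper end, take a unit-weight 4-cycle together with $n-2$ isolated edges. Then $Z=2$, and $Z^{(\gamma)}=2^{2+2\gamma}$ for $\gamma\ge-1$. Hence $\gamma_*=-1/2$.

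For the lower end we use Klee graphs (see Cygan, Pilipczuk and Škrekovski, 2013), and the face that OpenAI (2026) used to refute $\gamma=-1$. Start from $K_4$, and replace a vertex by a triangle $n-2$ times in succession. The result is a cubic graph on $2n$ vertices. Let $C_i$ consist of the three edges that leave the $i$-th triangle when it is created. Each $C_i$ remains the boundary of an odd vertex set, so every perfect matching meets it.

Undoing the replacements one at a time shows that the perfect matchings meeting every $C_i$ exactly once correspond to those of $K_4$. There are three of them, and they partition the edges. Their average is $\beta\equiv1/3$.

Put $p_e=\varepsilon^{\#\{i:\,e\in C_i\}}$ on the edges of this graph, and $p_e=0$ elsewhere. Then $Z(p)=(3+o(1))\varepsilon^{n-2}$ as $\varepsilon\to0$. Evaluating (2) at $\beta\equiv 1/3$ gives
$$Z^{(\gamma)}(p)\ \ge\ \varepsilon^{n-2}\,3^n(3/2)^{2n\gamma}.$$
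For $\gamma>-c(1-1/n)$ and small $\varepsilon$, this exceeds $Z(p)$. The proof of Theorem 7 is now complete.

### 5.2 Three-Dimensional Matchings

Let $p$ be a non-negative $n\times n\times n$ array. A perfect matching is now a set of $n$ triples that covers each index of each of the three parts once. We define $Z(p)$, the convex hull $\mathcal P_p$ and $Z^{(\gamma)}(p)$ as before, with triples in place of edges.

**Theorem 9 (No constant works in three dimensions).** Let $\Gamma_n$ be the supremum of those $\gamma$ for which $Z^{(\gamma)}(p)\le Z(p)$ holds for all such arrays with $Z(p)>0$. Then, as $n\to\infty$,
$$-2\log n-1\ \le\ \Gamma_n\ \le\ -2\log n+O(\log\log n).$$

*Proof.* For the first inequality, let $y$ be the vector of beliefs at one vertex, and let $1-\epsilon$ be its largest entry. It has at most $n^2$ entries, so
$$\sum_j\eta(y_j)\le\eta(\epsilon)+\theta(\epsilon)+2\epsilon\log n.$$
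Subadditivity gives $\sum_j\theta(y_j)\ge\eta(\epsilon)+\theta(\epsilon)$. The inequality $\theta(t)\ge t(1-t)$ gives $\sum_j\theta(y_j)\ge\epsilon$. Summing over the vertices of one part, we get $S\le(1+2\log n)B$. For $\gamma\le-1-2\log n$, the estimate $Z^{(\gamma)}(p)$ is therefore at most the largest weight of a matching.

For the second inequality, put $d=\lfloor n/\log n\rfloor$ and $L=n-2d+1$. The three parts, each of size $n$, are:

- $a_1,\dots,a_{L+d-1}$ and $g_0,\dots,g_{d-1}$;
- $b_1,\dots,b_{L+d-1}$ and $f_0,\dots,f_{d-1}$;
- $z_0,\dots,z_L$, together with $f'_1,\dots,f'_{d-1}$ and $g'_1,\dots,g'_{d-1}$.

The following triples receive weight $\varepsilon^{\text{cost}}$, and all others receive weight zero.

| Triples | Range | Cost |
|---|---|---|
| $(a_{k+u},b_{k+v},z_k)$ | $1\le k\le L,\ \ 0\le u,v<d$ | $u^2+v^2$ |
| $(a_i,f_{i-1},f'_i)$ and $(a_{L+i},f_i,f'_i)$ | $1\le i<d$ | $0$ |
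| $(g_{i-1},b_i,g'_i)$ and $(g_i,b_{L+i},g'_i)$ | $1\le i<d$ | $0$ |
| $(g_V,f_U,z_0)$ | $0\le U,V<d$ | $-L(U^2+V^2)$ |

A perfect matching covers $z_0$ and thereby selects $U$ and $V$. Once $f_U$ is removed, the path $f_0,f'_1,f_1,\dots,f_{d-1}$ can be covered in only one way. This uses up all the $a$'s except $a_{U+1},\dots,a_{U+L}$. Likewise, the remaining $b$'s are $b_{V+1},\dots,b_{V+L}$.

Let $(u_k,v_k)$ be the shifts used at $z_k$. Summing indices gives $\sum_k u_k=LU$ and $\sum_k v_k=LV$. The total cost therefore equals
$$\sum_{k=1}^L\big((u_k-U)^2+(v_k-V)^2\big).$$
It is non-negative, and it vanishes for exactly one matching for each pair $(U,V)$. Hence $Z(p)\to d^2$ as $\varepsilon\to0$.

The average of these $d^2$ matchings has zero cost. It gives belief $d^{-2}$ to each of the $Ld^2$ triples in the first row of the table. Since $B\le n$, for $\gamma\le0$ we obtain
$$\log Z^{(\gamma)}(p)\ge2L\log d+\gamma n.$$
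Thus $\Gamma_n\le-2(L-1)(\log d)/n=-2\log n+O(\log\log n)$. ∎

The two paths are variants of the truth-setting gadgets used for three-dimensional matching (Garey and Johnson, 1979). Forcing equal shifts by strict convexity is in the spirit of Behrend (1946).

## 6. Conclusions and Path Forward

With beliefs in the convex hull of the perfect matchings, we have shown the following.

- For arbitrary graphs on $2n\ge4$ vertices, $\gamma_*$ lies in $[-c(1-1/n),-1/2]$, and neither end can be improved.
- The lower end is determined by $K_4$ and propagated by tight cuts.
- In three dimensions the lower end diverges like $-2\log n$, which to leading order is the trivial bound.

We leave two questions open.

- Is $S-H\le(n-1)\log3$ for all graphs? The example of Section 5.1 attains this value, while (4) gives only $c(n-1)$.
- What is the exponential rate of $\min\operatorname{haf}(\beta)$ over $\mathcal P(K_{2n})$, as asked by Friedland (2011)? Corollary 8(a) bounds it. Our optimality statements concern (4) and Theorem 7, and we do not claim that Corollary 8 is sharp.

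## Appendix A. Scalar Inequalities

Recall that $\psi=\eta-c\theta$, and put $h=\eta+\theta$. For $a,b\ge0$ with $a+b\le1$, let
$$J(a,b)=\eta(a)+\eta(b)-\eta(a+b),\qquad \rho(a,b)=\theta(a)+\theta(b)-\theta(a+b).$$
Both are non-negative. For a probability vector $y$, write $\Psi(y)=\sum_j\psi(y_j)$. Note that $\Psi(t,1-t)=-(c-1)h(t)$.

**Lemma 10.**

(a) $\psi(a)+\psi(b)=\psi(a+b)+J(a,b)-c\rho(a,b)\le\psi(a+b)+J(a,b)$.

(b) If $a+b\le2/5$, then $\psi(a+b)\le\psi(a)+\psi(b)$.

(c) If $y$ has at most three nonzero entries, then $\Psi(y)\le0$.

*Proof.* Part (a) is immediate.

We have $\psi''(t)=-1/t+c/(1-t)$. This changes sign once, from negative to positive, at $1/(1+c)>2/5$. Since $\psi(0)=0$, concavity gives (b).

For (c), on the boundary of the triangle of probability vectors we have $\Psi=-(c-1)h\le0$. At an interior maximum, the three values $\psi'(y_j)$ agree. Since $\psi'$ takes each value at most twice, two entries coincide. It remains to consider $g(t)=2\psi(t)+\psi(1-2t)$ on $[0,1/2]$.

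The definition of $c$ gives $\psi(1/3)=0$. Hence $g(0)=g(1/3)=g'(1/3)=0$. Moreover,
$$g''(t)=\frac{2\big((c-1)-(2c-1)t\big)}{t(1-t)(1-2t)}.$$
Let $t_0=(c-1)/(2c-1)$, which is less than $1/3$. On $[t_0,1/2]$ the function $g$ is concave, so it is at most $g(1/3)=0$. On $[0,t_0]$ it is convex and non-positive at both ends. ∎

## Appendix B. The Case of Six Vertices

Let $\beta$ maximize $\Delta_r$ over $\mathcal P(K_6)$, and suppose that it has no tight cut. Let $G$ be its support. We must show $\Delta_r(\beta)\le0$.

As in the proof of Theorem 6, $G$ has minimum degree at least three. Call a vector $v$ *admissible* if it is supported on $G$ and has zero sum at each vertex. For such $v$, we have $\beta\pm\varepsilon v\in\mathcal P(G)$ when $\varepsilon$ is small.

### B.1 Reduction to Two Graphs

Suppose that every perfect matching of $G$ contains exactly one edge of $A$. On $\mathcal P(G)$,
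$$\Delta_r=\Big(\sum_{e\notin A}\eta(\beta_e)-c\sum_{e\not\ni r}\theta(\beta_e)\Big)-H_A,$$
and $-H_A$ is convex by Lemma 4. At a maximum, the bracket therefore cannot have a positive second derivative in an admissible direction. Hence every admissible $v$ satisfies
$$\sum_{e\notin A}\frac{v_e^2}{\beta_e}\ \ge\ c\sum_{e\not\ni r}\frac{v_e^2}{1-\beta_e},\tag{6}$$
where the sums run over edges of $G$.

**The support is not $K_6$.** Suppose that it is. Choose $u\ne r$ with $t=\beta_{ur}\le1/5$, and let $K$ be the set of the other four vertices. For $a\in K$ put $m_a=1-\beta_{ua}$. Then $\sum_a m_a=3+t$, and the edges inside $K$ have total belief $1+t$.

Consider the symmetric $4\times4$ matrix with unit diagonal and off-diagonal entries $\beta_{ab}/\sqrt{m_am_b}$. Its trace is $4$. Its Rayleigh quotient at the vector $(\sqrt{m_a})$ is
$$1+\frac{2(1+t)}{3+t}\le\frac74.$$
Its trace on the three-dimensional orthogonal complement is thus at least $9/4$. So there is $f\in\mathbb R^K$ with
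$$\sum_a m_af_a=0,\qquad \sum_a m_af_a^2=1,\qquad \lambda:=1+2\sum_{\{a,b\}\subset K}\beta_{ab}f_af_b\ge\frac34.$$

Set $f_r=0$. On the edges avoiding $u$ put $v_{ab}=\beta_{ab}(f_a+f_b)$. For $a\neq u$ put $v_{ua}=-\sum_{b\ne u,a}v_{ab}$. The sum of $v$ at $u$ is $-2\sum_a m_af_a=0$, so $v$ is admissible. Furthermore,
$$\sum_{e\not\ni u}\frac{v_e^2}{\beta_e}=\lambda=-\sum_{a\in K}f_av_{ua}.$$
By the Cauchy–Schwarz inequality, $\sum_{a\in K}v_{ua}^2/m_a\ge\lambda^2$. Now (6) with $A=\delta(u)$ yields $\lambda\ge c\lambda^2$. This is impossible, since $\lambda\ge3/4$ and $c>4/3$.

**Missing edges.** Let $uw$ be a non-edge of $G$, and let $A$ be the set of edges among the other four vertices. Every perfect matching contains exactly one edge of $A$. If $A$ contained a 4-cycle, the alternating $\pm1$ vector on it would violate (6). So $A$ contains no 4-cycle.

Removing a matching from $K_4$ always leaves a 4-cycle. The complement $\bar G$ therefore has the following property: *after deleting both ends of any edge of $\bar G$, a path with two edges remains.*

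The graph $\bar G$ has at least one edge and has maximum degree at most two. Its components are paths and cycles, and by the property a largest component $C$ has at least three vertices.

- If $|C|=3$, the property applied to an edge of $C$ shows that the other three vertices also carry a two-edge path.
- If $|C|=4$, any edge of $C$ violates the property.
- If $|C|=5$, then $C$ is a cycle, because the second edge of a path would violate the property.
- If $|C|=6$, then $C$ is a cycle, because the middle edge of a path would violate the property.

Thus $\bar G$ is a 5-cycle plus an isolated vertex, or it contains two vertex-disjoint two-edge paths. In the first case $G$ is the wheel with five spokes. In the second, $G$ is a subgraph of the graph $K^{+}$ obtained from $K_{3,3}$ by adding one edge inside each side. We show that $\Delta_r\le0$ on the whole polytope of each of these two graphs, for every root.

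### B.2 The Wheel

The wheel has five perfect matchings, one for each spoke. Let $y_1,\dots,y_5$ be their probabilities. The beliefs at any vertex are obtained by grouping the $y_i$. By subadditivity, $\sum_{e\ni r}\theta(\beta_e)$ is largest when $r$ is the hub, and hence so is $\Delta_r$. Let $r$ be the hub.

In a suitable cyclic numbering, the rim beliefs are $y_i+y_{i+1}$. They sum to $2$, so we may assume $y_5+y_1\le2/5$. By (5) and Lemma 10(b),(c),
$$\Delta_r\le\sum_i\psi(y_i+y_{i+1})\le\Psi(y_1+y_2,\,y_3+y_4,\,y_5)+\Psi(y_1,\,y_2+y_3,\,y_4+y_5)\le0.$$

### B.3 The Graph $K^{+}$

Let the sides be $\{1,2,3\}$ and $\{1',2',3'\}$, with added edges $12$ and $1'2'$. The perfect matchings are the six of $K_{3,3}$ together with $\{12,1'2',33'\}$. So $\mathcal P(K^+)$ is a pyramid over the Birkhoff polytope.

Put $t=\beta_{12}=\beta_{1'2'}$ and $s=1-t$. Let $q_{ij}=\beta_{ij'}$, except that $q_{33}=\beta_{33'}-t$. Then $q$ is a non-negative matrix with all row and column sums equal to $s$, and every such matrix occurs. The beliefs at vertices $1,2,3$ are
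$$y^1=(t,q_{11},q_{12},q_{13}),\qquad y^2=(t,q_{21},q_{22},q_{23}),\qquad y^3=(q_{31},q_{32},q_{33}+t).$$
By symmetry it suffices to treat the roots $1$ and $3$.

**Root 1.** Here $\Delta_1=\Psi(y^2)+\Psi(y^3)-H_1$. Let $J_0=\min_{j<k}J(q_{2j},q_{2k})$. Lemma 10(a),(c) gives $\Psi(y^2)\le J_0$ and $\Psi(y^3)\le0$. It remains to prove $H_1\ge J_0$.

Fix $t$ and the second row of $q$. The first row then ranges over the polygon
$$\sum_jq_{1j}=s,\qquad 0\le q_{1j}\le s-q_{2j}.$$
Since $H_1$ is concave, we need only consider a vertex of this polygon. At a vertex, two coordinates are at their bounds. If both are zero, the third equals $s$ and is at its upper bound. In all cases, therefore, $q_{1i}+q_{2i}=s$ for some $i$.

Let $j,k$ be the other two indices. Then vertex $1$ is matched to $i'$ exactly when vertex $2$ is matched to $j'$ or $k'$. This event contributes at least $J(q_{2j},q_{2k})$ to the conditional entropy, so $H_1\ge J_0$.

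**Root 3.** Here $\Delta_3=\Psi(y^1)+\Psi(y^2)-H_3$. Put $\tilde y=(t,\,q_{21}+q_{22},\,q_{23})$. Since $\Psi(\tilde y)\le0$, it suffices to prove the stronger inequality
$$\tilde\Delta:=\Psi(y^1)+\Psi(y^2)-\Psi(\tilde y)-H_3\le0.$$
Consider a maximizer of $\tilde\Delta$ on $\mathcal P(K^+)$. There are three cases.

*Case 1: $q_{33}=0$.* Then $q_{21}+q_{22}=q_{13}$. The two matchings containing $32'$ have probabilities $q_{11}$ and $q_{21}$. The two containing $31'$ have probabilities $q_{12}$ and $q_{22}$. Hence $H_3=J(q_{11},q_{21})+J(q_{12},q_{22})$. By Lemma 10(a),(c),
$$\tilde\Delta=\psi(t)+\sum_{i,j\le2}\psi(q_{ij})-H_3\le\Psi(t,\,q_{11}+q_{21},\,q_{12}+q_{22})\le0.$$

*Case 2: $q_{23}=0$.* Put $z=q_{11}+q_{12}$. The three matchings containing $33'$ have probabilities $t$, $q_{11}$ and $q_{12}$. So $H_3\ge J(q_{11},q_{12})+J(t,z)$. Applying Lemma 10(a) twice gives
$$\Psi(y^1)-H_3\le-c\rho(t,z)-(c-1)h(t+z).$$
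Also $\Psi(y^2)\le0$ and $-\Psi(\tilde y)=(c-1)h(t)$. Finally,
$$h(t)-h(t+z)=\rho(t,z)-\rho(z,1-t-z)\le\rho(t,z).$$
Together these give $\tilde\Delta\le-\rho(t,z)\le0$.

*Case 3: $q_{23}>0$ and $q_{33}>0$.* Let $d_i$ be the number of positive entries in row $i$ of $q$. Both $q_{23}$ and $q_{33}$ are less than $s$, so $d_2,d_3\ge2$.

If $d_1=1$, the first row uses all of column $1$ or all of column $2$. Then $q_{21}q_{22}=0$, so $\Psi(y^2)=\Psi(\tilde y)$. Since $\Psi(y^1)\le0$, we get $\tilde\Delta\le0$.

If $d_1\ge2$, every component of the support of $q$ contains at least two rows, so this support is connected. Let $\tau=1$ if $t>0$, and $\tau=0$ otherwise. The smallest face containing the maximizer has dimension
$$k=d_1+d_2+d_3-5+\tau.$$
Apply Lemma 3 to $\tilde\Delta$, using $-H_3=\sum_j\eta(y^3_j)-H$. A term $\Psi(y)$ with $\ell\ge2$ positive entries contributes $\ell-1-c$ to $R$, and $\sum_j\eta(y^3_j)$ contributes $d_3-1$. Therefore
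$$k\le(d_1+\tau-1-c)+(d_2+\tau-1-c)-(1+\tau-c)+(d_3-1)=k+1-c.$$
This contradicts $c>1$, so this subcase cannot occur at a maximizer.

Hence $\tilde\Delta\le0$, which completes the proof of Theorem 6. ∎
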